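\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\begin{frontmatter}

\title{The type of the first Hopf bifurcation in Dual congestion control with two delays: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Proportionally fair, TCP fair and Delay dual algorithms on a single link shared by two users with their own round-trip times. Abuthahir and Raina presented evidence that the first always loses stability through a super-critical Hopf bifurcation, while the other two can do so through either a super-critical or a sub-critical one. Their evidence combines a center manifold calculation, a plot and numerical continuation. We give a short proof of all three statements. A change of variable brings the models to one exponential form, in which three Fourier coefficients of the periodic orbit determine the type of the bifurcation. For Proportional fairness, a one-line inequality then settles every pair of delays. For TCP fairness, the bifurcation is super-critical when the ratio of the delays is $5$, and sub-critical when it is sufficiently close, but not equal, to $3$. For the Delay dual, we give one exact example of each type. From bifurcation theory we use only the qualitative Hopf theorem, and no step needs numerical computation.
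\end{abstract}

\end{frontmatter}

\section{Introduction}
A feedback loop that acts on delayed information may start to oscillate when its gain is raised. Dual congestion control is such a loop: a link sets a price according to its load, and the users' response reaches the link one round-trip time later. Different notions of fairness lead to different non-linear models; see \cite{kelly,paganini}. For design, it matters how these models lose stability. A super-critical Hopf bifurcation replaces the equilibrium by a small stable limit cycle, whereas a sub-critical one does not.

With a single delay, Raina \cite{raina} showed that the Proportionally fair, TCP fair and Delay dual algorithms are all super-critical. Abuthahir and Raina \cite{ar} found that a second delay separates them. For Proportional fairness, they carried a general cubic equation through the center manifold algorithm of \cite{hassard}, and read the sign of the resulting function from a plot. They treated an equivalent model of the Rate Control Protocol in the same way \cite{rcp}. For the other two algorithms, they found both types of bifurcation numerically.

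The Proportionally fair model is also equivalent to the logistic equation with two equally weighted delays. The two-delay logistic equation has its own literature, for example \cite{braddock,glyzin,rao}, and we claim no priority for the sign of its bifurcation. In \cite{rao}, the center manifold coefficients are derived and then evaluated for the delays $1$ and $2$. For equations of this kind with one delay, Bal\'azs and R\"ost \cite{balazs} reduce the question to a simple inequality.

In this paper, we give a short proof of the classification in \cite{ar}, for one link and two users. We prove that Proportional fairness is super-critical for all delays, and that each of the other algorithms shows both types for suitable parameters. The proof has three steps. First, we use the logarithm of a sending rate as the unknown, which removes all products of values taken at different times. Second, we take the Fourier coefficients of orders $0$, $2$ and $1$ of the equation along the periodic orbit. This replaces the adjoint operator, the bilinear form and the center manifold terms. Third, we find the sign by hand. We also derive the stability boundary, which \cite{ar} quotes from \cite{stepan}.

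The first two devices are classical. The logarithmic substitution is the usual one for Wright's equation \cite{wright}. Harmonic balance at a Hopf point goes back to Allwright \cite{allwright} and to Mees and Chua \cite{mees}; see Stech \cite{stech} for a related approach to delay equations. The formula it produces here is a special case of the general one in \cite[Chapter X]{diekmann} and \cite[Theorem 3.2]{dewolff}. We derive it directly, since this takes only a few lines.

Section 2 gives the models and states the theorem. Section 3 locates the loss of stability, Section 4 determines its type, and Section 5 summarizes. The Appendix states the Hopf theorem and proves the two general results that we use.

\section{Models}
Two users with round-trip times $0<\tau_1\le\tau_2$ share a link of capacity $C>0$. We write $r=\tau_2/\tau_1$. While it is positive, the price obeys
\begin{equation}\label{model}
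\frac{d}{dt}p(t)=\eta\kappa\,p(t)^m\Big(\mathcal D_1\big(p(t-\tau_1)\big)+\mathcal D_2\big(p(t-\tau_2)\big)-C\Big),
\end{equation}
where $\mathcal D_j$ is the demand of user $j$, $\kappa>0$ is the gain, and $\eta>0$ is the bifurcation parameter. Let $p^*$ be the positive equilibrium and put $x_j^*=\mathcal D_j(p^*)$, so that $x_1^*+x_2^*=C$. Each substitution below turns $\mathcal D_j(p)$ into $x_j^*e^{b_ju}$, and turns \eqref{model} into
\begin{equation}\label{common}
\frac{d}{dt}u(t)=-\eta\sum_{j=1}^2a_j\,\frac{e^{b_ju(t-\tau_j)}-1}{b_j},\qquad a_j,b_j>0.
\end{equation}

\subsection{Proportional fairness}
Here $m=1$, $\mathcal D_j(p)=1/p$ and $p^*=2/C$. Setting $p=p^*e^{-u}$ gives $a_1=a_2=\kappa C/2$ and $b_1=b_2=1$.

\subsection{TCP fairness}
Here $m=1$ and $\mathcal D_j(p)=1/(\tau_j\sqrt p)$. Setting $p=p^*e^{-2u}$ gives $a_j=\kappa x_j^*/2$ and $b_1=b_2=1$. In particular, $a_1=ra_2$.

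\subsection{Delay dual}
Here $m=0$ and $\mathcal D_j(p)=D_{max}e^{-\alpha_sp/\tau_j}$, with $\alpha_s>0$ and $C<2D_{max}$. Setting $p=p^*-\tau_2u/\alpha_s$ gives $a_j=\kappa\alpha_sx_j^*/\tau_j$ and $(b_1,b_2)=(r,1)$.

\subsection{Statement of the result}
We say that a model \emph{loses stability super-critically} at $\eta_c$ if $p^*$ is locally asymptotically stable for $0<\eta<\eta_c$, a Hopf bifurcation occurs at $\eta_c$, and the small bifurcating cycles exist for $\eta>\eta_c$ and are orbitally asymptotically stable. It loses stability \emph{sub-critically} if, instead, these cycles exist for $\eta<\eta_c$ and are unstable.

\begin{theorem}\label{main}
The following hold for every $\kappa>0$.
\begin{enumerate}
\item[(i)] For all $C,\tau_1,\tau_2$, the Proportionally fair model loses stability super-critically at
\begin{equation}\label{etac}
\eta_c=\frac{\pi}{\kappa C(\tau_1+\tau_2)\cos\delta},\qquad
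\delta=\frac{\pi(\tau_2-\tau_1)}{2(\tau_1+\tau_2)}.
\end{equation}
The period of the cycles tends to $2(\tau_1+\tau_2)$ as $\eta\downarrow\eta_c$, and $p^*$ is unstable for every $\eta>\eta_c$.
\item[(ii)] The TCP fair model loses stability super-critically if $r=5$, and sub-critically if $r\ne3$ is sufficiently close to $3$.
\item[(iii)] For $r=3$, the Delay dual model loses stability super-critically if $C/D_{max}=4\sqrt3/9$, and sub-critically if $C/D_{max}=5\sqrt6/9$.
\end{enumerate}
\end{theorem}

\section{Local stability analysis}
The characteristic function of \eqref{common} at $u=0$ is
\[
\Delta(\lambda,\eta)=\lambda+\eta\big(a_1e^{-\lambda\tau_1}+a_2e^{-\lambda\tau_2}\big).
\]
A \emph{crossing} is a pair $(\eta,\omega)$ of positive numbers with $\Delta(i\omega,\eta)=0$, that is,
\begin{equation}\label{cross}
a_1\cos\omega\tau_1+a_2\cos\omega\tau_2=0,\qquad
\eta\,(a_1\sin\omega\tau_1+a_2\sin\omega\tau_2)=\omega .
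\end{equation}
A crossing $(\eta_c,\omega_0)$ is the \emph{first} one if every other crossing has $\eta>\eta_c$. At a crossing we write
\[
\Phi=\Phi_1+i\Phi_2=\frac{\partial\Delta}{\partial\lambda}(i\omega,\eta)
=1-\eta\sum_ja_j\tau_je^{-i\omega\tau_j},
\]
so that $\Phi_2=\eta\sum_ja_j\tau_j\sin\omega\tau_j$. By Result I and Theorem \ref{hopf} in the Appendix, a first crossing with $\Phi_2>0$ gives stability for $\eta<\eta_c$ and a Hopf bifurcation at $\eta_c$. We now find this crossing in each case, and record the dimensionless delays and weights
\[
\theta_j=\omega_0\tau_j,\qquad c_j=\eta_ca_j/\omega_0 .
\]
These are unchanged when $t$ and $\eta$ are rescaled.

\subsection{Proportional fairness}\label{linpf}
Since $a_1=a_2$, the two cosines in \eqref{cross} are opposite. The two sines then have the same absolute value and a positive sum, so they are equal and positive. Hence $\Phi_2>0$ at every crossing, and $e^{i\omega(\tau_1+\tau_2)}=-1$. Put $\omega_0=\pi/(\tau_1+\tau_2)$. Every crossing has
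\[
\omega=n\omega_0,\qquad \eta=\frac{n\omega_0}{2a_1\sin n\theta_1}
\]
for some odd $n$, and $n=1$ does give a crossing. It is the first one, because $|\sin n\theta|<n\sin\theta$ for $n\ge2$ and $0<\theta<\pi$. This yields \eqref{etac}, and Result I gives instability for all $\eta>\eta_c$. We have $0\le\delta<\pi/2$ and
\begin{equation}\label{pfdata}
\theta_{1,2}=\frac\pi2\mp\delta,\qquad c_1=c_2=\frac1{2\cos\delta},\qquad
\Phi=1+\delta\tan\delta+\frac{i\pi}2 .
\end{equation}

\subsection{TCP fairness}\label{lintcp}
Let $r\ge2$ and $r\notin\{3,7,11,\dots\}$. Rescale so that $\tau_1=a_2=1$ and $\tau_2=a_1=r$. Then \eqref{cross} reads $F(\omega)=0$ and $\eta G(\omega)=\omega$, where
\[
F(\omega)=r\cos\omega+\cos r\omega,\qquad G(\omega)=r\sin\omega+\sin r\omega,
\]
and $\Phi_2=-\eta F'(\omega)$.

At a zero of $F$ we have $|\cos r\omega|=r|\cos\omega|$. Thus $|\cos\omega|\le1/2$, and $|\sin r\omega|\le|\sin\omega|$ with equality only if $\cos\omega=0$. So $G$ has the sign of $\sin\omega$ there, and $|G|=|re^{i\omega}+e^{ir\omega}|$ lies in $[r-1,r+1]$.

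It also follows that $F'=-r(\sin\omega+\sin r\omega)<0$ at each zero in $(0,\pi)$. Indeed, the only exception would be $\omega=\pi/2$ with $\sin(r\pi/2)=-1$, which we have excluded. As $F(0)>0>F(\pi)$, there is exactly one zero $\omega_0$ in $(0,\pi)$, and $\omega_0\le2\pi/3$. It gives a crossing with $\Phi_2>0$ and
\[
\eta\le\frac{2\pi}{3(r-1)}\le\frac{2\pi}{r+1}.
\]
Any other crossing has $\sin\omega>0$, hence $\omega>2\pi$ and $\eta>2\pi/(r+1)$. So $\omega_0$ gives the first crossing, with
\begin{equation}\label{tcpdata}
(\theta_1,\theta_2)=(\omega_0,r\omega_0),\qquad (c_1,c_2)=(r,1)/G(\omega_0).
\end{equation}

\subsection{Delay dual}\label{lindd}
Let $r=3$ and $y=e^{-\alpha_sp^*/\tau_2}$. Then $C/D_{max}=y+y^3$ and $a_1/a_2=3y^2$.

If $C/D_{max}=4\sqrt3/9$, then $y^2=1/3$ and $a_1=a_2$. The argument of Section \ref{linpf} applies, and gives \eqref{pfdata} with $\delta=\pi/4$.

If $C/D_{max}=5\sqrt6/9$, then $y^2=2/3$ and $a_1=2a_2$. With $\tau_1=a_2=1$, the first equation in \eqref{cross} is $\cos\omega\,(4\cos^2\omega-1)=0$. Its solutions are $\pi/3$, $\pi/2$, $2\pi/3$ modulo $\pi$, where $|2\sin\omega+\sin3\omega|$ equals $\sqrt3$, $1$, $\sqrt3$ respectively. So $\omega_0=\pi/3$ gives the first crossing, with
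\[
(\theta_1,\theta_2)=\Big(\frac\pi3,\pi\Big),\qquad (c_1,c_2)=\frac{(2,1)}{\sqrt3},\qquad
\Phi=1+\frac{2\pi}{3\sqrt3}+\frac{i\pi}3 .
\]

\section{Hopf bifurcation analysis}
The bifurcating cycle $u=2\varepsilon\cos\omega t+O(\varepsilon^2)$ occurs at $\eta/\eta_c=1+\mu_2\varepsilon^2+o(\varepsilon^2)$. By Theorem \ref{hopf}, the loss of stability is super-critical if $\mu_2>0$ and sub-critical if $\mu_2<0$. Define
\[
L_l(\xi)=\sum_{j=1}^2c_j\,b_j^{\,l}\,e^{-i\xi\theta_j},\qquad l=0,1,2,
\]
and note that the crossing condition says $L_0(1)=-i$. Result II in the Appendix shows that
\begin{equation}\label{mu}
\mu_2=\Re Q-\frac{\Phi_1}{\Phi_2}\Im Q,
\end{equation}
where
\begin{equation}\label{Q}
\begin{gathered}
iQ=L_1(1)(v_0+v_2)+\tfrac12L_2(1),\\
v_0=-\frac{L_1(0)}{L_0(0)},\qquad v_2=-\frac{L_1(2)}{2\big(2i+L_0(2)\big)}.
\end{gathered}
\end{equation}
For the two fair algorithms $b_1=b_2=1$, so $L_0=L_1=L_2$ and $v_0=-1$. Then
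\begin{equation}\label{Qfair}
Q=\frac12-v_2=\frac{k-i}{k-2i},\qquad\text{where } k=-L_0(2).
\end{equation}

\subsection{Proportional fairness}
By \eqref{pfdata}, the number $k=\cos2\delta/\cos\delta=(1-\tan^2\delta)\cos\delta$ is real. Hence $Q=(k^2+2+ik)/(k^2+4)$ and
\[
\mu_2=\frac{k^2+2-(2/\pi)\,k\Phi_1}{k^2+4}.
\]
If $\tan\delta\ge1$, then $k\Phi_1\le0$. Otherwise, $\delta\le\tan\delta$ gives
\[
k\Phi_1\le(1-\tan^2\delta)(1+\tan^2\delta)\le1 .
\]
In both cases,
\[
\mu_2\ge\frac{k^2+2-2/\pi}{k^2+4}>\frac13 .
\]
This proves Theorem \ref{main}(i).

\medskip
\noindent\textit{Remark.} To leading order, the price oscillates with amplitude $2p^*\varepsilon$, which is less than $p^*\sqrt{12(\eta/\eta_c-1)}$ whatever the delays. Three earlier calculations provide checks. For $\delta=0$ we get $\mu_2=(3\pi-2)/(5\pi)$, in agreement with \cite{raina}. For $\tau_1=1$, $\tau_2=2$ and $\kappa C=1$ we get $\eta_c\mu_2\approx0.5175$, the value in \cite{rao}. Finally, the function $\tilde f$ plotted in \cite{ar} satisfies $\tilde f(\theta_1)=-\pi\mu_2\cos\delta$.

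\subsection{TCP fairness}
\textit{Example 1 (super-critical).} For $r=5$, the zero of $F$ in $(0,\pi)$ is $\omega_0=\pi/2$. By \eqref{tcpdata}, $(c_1,c_2)=(5/6,1/6)$, so $k=1$, $Q=(3+i)/5$ and $\Phi=1+5\pi i/6$. Therefore
\[
\mu_2=\frac35-\frac6{25\pi}>0 .
\]

\textit{Example 2 (sub-critical).} Let $r\to3$ with $r\ne3$. Every limit point of $\omega_0$ is a zero in $[0,\pi]$ of $3\cos\omega+\cos3\omega=4\cos^3\omega$. Hence $(\theta_1,\theta_2)\to(\pi/2,3\pi/2)$ and $(c_1,c_2)\to(3/2,1/2)$, so that
\[
k\to2,\qquad Q\to\frac{3+i}4,\qquad \Phi\to1 .
\]
By Section \ref{lintcp}, $\Phi_2$ tends to zero through positive values. Thus \eqref{mu} gives $\mu_2\to-\infty$, and Theorem \ref{main}(ii) follows. For comparison, the sub-critical example computed in \cite{ar} has $r\approx2.7$.

\subsection{Delay dual}
Here $(b_1,b_2)=(3,1)$. Table \ref{tab} evaluates \eqref{Q} for the two cases of Section \ref{lindd}. In both, $\Phi_1$ and $\Phi_2$ are positive. In the first case $\Re Q>0>\Im Q$, so $\mu_2>0$ by \eqref{mu}. In the second case $\Re Q<0<\Im Q$, so $\mu_2<0$. This proves Theorem \ref{main}(iii).

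\begin{table}[hbt]
\caption{Exact values for the Delay dual algorithm with $\tau_2=3\tau_1$.}\label{tab}
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\hline\hline
 & Example 1 (super-critical) & Example 2 (sub-critical)\\
\hline
$C/D_{max}$ & $4\sqrt3/9$ & $5\sqrt6/9$\\
$(\theta_1,\theta_2)$ & $(\pi/4,\,3\pi/4)$ & $(\pi/3,\,\pi)$\\
$(c_1,c_2)$ & $(1,1)/\sqrt2$ & $(2,1)/\sqrt3$\\
$L_0(0),\ L_1(0)$ & $\sqrt2,\quad 2\sqrt2$ & $\sqrt3,\quad 7/\sqrt3$\\
$L_0(2),\ L_1(2)$ & $0,\quad -i\sqrt2$ & $-i,\quad -2/\sqrt3-3i$\\
$L_1(1),\ L_2(1)$ & $1-2i,\quad 4-5i$ & $2/\sqrt3-3i,\quad 8/\sqrt3-9i$\\
$v_0,\ v_2$ & $-2,\quad \sqrt2/4$ & $-7/3,\quad 3/2-i/\sqrt3$\\
$Q$ & $(3-\sqrt2)/2-i\sqrt2/4$ & $-8/3+2i/(3\sqrt3)$\\
\hline\hline
\end{tabular}
\end{table}

\section{Contributions}
For one link and two users, we proved that the Proportionally fair dual algorithm loses stability super-critically for all parameter values, with the explicit bound $\mu_2>1/3$. We also proved that the TCP fair and Delay dual algorithms each exhibit both types of bifurcation. One change of variable and three Fourier coefficients serve all three models, and elementary arguments take the place of the plot and the numerical continuation in \cite{ar}.

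The results are local, and concern the first loss of stability. The examples for TCP fairness and the Delay dual were chosen for exact calculation. They are not the parameter values simulated in \cite{ar}, and we have not determined the whole sub-critical region of either algorithm.

\section*{Appendix}
\noindent\textbf{Result I} Let $a_1,a_2,\tau_1,\tau_2>0$, and suppose that there is a first crossing $(\eta_c,\omega_0)$.
\begin{enumerate}
\item[(a)] At any crossing with $\Phi_2>0$, the root $i\omega$ is simple and $\Re(d\lambda/d\eta)>0$.
\item[(b)] For $0<\eta\le\eta_c$, all roots of $\Delta$ have negative real part, except for $\pm i\omega_0$ at $\eta=\eta_c$.
\item[(c)] If $\Phi_2>0$ at every crossing, then for each $\eta>\eta_c$ some root has positive real part.
\end{enumerate}

\noindent\textit{Calculations.} At a crossing, $\partial\Delta/\partial\lambda=\Phi$ and $\partial\Delta/\partial\eta=-i\omega/\eta$. If $\Phi_2>0$, the root is therefore simple, and $d\lambda/d\eta=i\omega/(\eta\Phi)$ has real part $\omega\Phi_2/(\eta|\Phi|^2)>0$. This is (a).

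A root with $\Re\lambda\ge0$ satisfies $|\lambda|\le\eta(a_1+a_2)$. For small $\eta$ this forces $|\Im\lambda|\tau_j<\pi/2$ and hence $\Re\Delta>0$, so no such root exists. By the same bound and Rouch\'e's theorem, roots can enter or leave the open right half-plane only through the imaginary axis. Since $0$ is never a root, they can do so only at a crossing. This gives (b). In case (c), roots enter at $\eta_c$ and never leave, by (a). \hfill$\square$

\medskip
By linearized stability, (b) and (c) give the stability and the instability of the equilibrium. Parts (a) and (b) also verify the hypotheses of the Hopf theorem, which we need only in the following form. It gives no information about the value or the sign of $\mu_2$.

\begin{theorem}\label{hopf}
{\normalfont(\cite{hassard}; \cite[Chapter X]{diekmann})} Consider a smooth scalar retarded equation, such as \eqref{common}, with parameter $\eta$ and equilibrium $0$. Suppose that at $\eta=\eta_c>0$ the characteristic roots $\pm i\omega_0$, $\omega_0>0$, are simple and satisfy $\Re(d\lambda/d\eta)>0$, and that all other roots have negative real part. Then, up to time shifts, the small non-constant periodic solutions with $\eta$ near $\eta_c$ form one family $u(t)=U(\omega t)$, indexed by small $\varepsilon>0$. Here $U$ is $2\pi$-periodic, $U(s)=2\varepsilon\cos s+O(\varepsilon^2)$ uniformly in $s$, and
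\[
\eta/\eta_c=1+\mu_2\varepsilon^2+o(\varepsilon^2),\qquad
\omega/\omega_0=1+\nu_2\varepsilon^2+o(\varepsilon^2)
\]
for some real $\mu_2,\nu_2$. These solutions are orbitally asymptotically stable if $\mu_2>0$, and unstable if $\mu_2<0$.
\end{theorem}

\noindent\textbf{Result II} At a first crossing of \eqref{common} with $\Phi_2>0$, the number $\mu_2$ is given by \eqref{mu} and \eqref{Q}.

\medskip
\noindent\textit{Calculations.} Rescale so that $\eta_c=\omega_0=1$; then $a_j=c_j$ and $\tau_j=\theta_j$. Let $f_n$ denote the coefficient of $e^{ins}$ in a $2\pi$-periodic function $f$. Expanding the exponentials in \eqref{common} gives
\begin{equation}\label{fourier}
\Delta(in\omega,\eta)\,U_n=-\frac\eta2L_1(n\omega)\,(U^2)_n-\frac\eta6L_2(n\omega)\,(U^3)_n+O(\varepsilon^4).
\end{equation}
Write $U=2\varepsilon\cos s+R$, with $R=O(\varepsilon^2)$. Then
\[
U^2=2\varepsilon^2(1+\cos2s)+4\varepsilon R\cos s+O(\varepsilon^4),\qquad
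U^3=8\varepsilon^3\cos^3s+O(\varepsilon^4).
\]

Up to $O(\varepsilon^3)$, we have $(U^2)_0=2\varepsilon^2$ and $(U^2)_2=\varepsilon^2$. The numbers $\Delta(0,1)=L_0(0)$ and $\Delta(2i,1)=2i+L_0(2)$ are non-zero by Result I. So \eqref{fourier} with $n=0$ and $n=2$ yields
\[
U_0=v_0\varepsilon^2+O(\varepsilon^3),\qquad U_2=v_2\varepsilon^2+O(\varepsilon^3).
\]

Up to $O(\varepsilon^4)$, we have $(U^2)_1=2\varepsilon(U_0+U_2)$ and $(U^3)_1=3\varepsilon^3$. So \eqref{fourier} with $n=1$, divided by $U_1=\varepsilon+O(\varepsilon^2)$, yields
\[
\Delta(i\omega,\eta)=-iQ\varepsilon^2+O(\varepsilon^3).
\]
On the other hand, the two partial derivatives found for Result I give
\[
\Delta(i\omega,\eta)=(i\nu_2\Phi-i\mu_2)\varepsilon^2+o(\varepsilon^2).
\]
Hence $\mu_2-\nu_2\Phi=Q$. The imaginary part gives $\nu_2=-\Im Q/\Phi_2$, and the real part is then \eqref{mu}. \hfill$\square$

\begin{thebibliography}{99}

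\bibitem{ar} Abuthahir, G. Raina, Stability and non-linear dynamics of Dual congestion control schemes with two delays, arXiv:1906.07261 (2019).

\bibitem{rcp} Abuthahir, G. Raina, Impact of queue feedback on the stability and dynamics of a Rate Control Protocol (RCP) with two delays, arXiv:1906.07718 (2019).

\bibitem{allwright} D.J. Allwright, Harmonic balance and the Hopf bifurcation, Math. Proc. Cambridge Philos. Soc. 82 (1977) 453--467.

\bibitem{balazs} I. Bal\'azs, G. R\"ost, Hopf bifurcation and period functions for Wright type delay differential equations, arXiv:1801.04325 (2018).

\bibitem{braddock} R.D. Braddock, P. van den Driessche, On a two lag differential delay equation, J. Austral. Math. Soc. Ser. B 24 (1983) 292--317.

\bibitem{dewolff} B.A.J. de Wolff, F. Scarabel, S.M. Verduyn Lunel, O. Diekmann, Pseudospectral approximation of Hopf bifurcation for delay differential equations, SIAM J. Appl. Dyn. Syst. 20 (2021) 333--370; arXiv:2006.13810.

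\bibitem{diekmann} O. Diekmann, S.A. van Gils, S.M. Verduyn Lunel, H.-O. Walther, Delay Equations: Functional-, Complex-, and Nonlinear Analysis, Springer, 1995.

\bibitem{glyzin} S.D. Glyzin, A registration of age groups for the Hutchinson's equation, Model. Anal. Inform. Sist. 14(3) (2007) 29--42.

\bibitem{hassard} B.D. Hassard, N.D. Kazarinoff, Y.-H. Wan, Theory and Applications of Hopf Bifurcation, Cambridge University Press, 1981.

\bibitem{kelly} F. Kelly, Fairness and stability of end-to-end congestion control, Eur. J. Control 9 (2003) 159--176.

\bibitem{mees} A.I. Mees, L.O. Chua, The Hopf bifurcation theorem and its applications to nonlinear oscillations in circuits and systems, IEEE Trans. Circuits Syst. 26 (1979) 235--254.

\bibitem{paganini} F. Paganini, J. Doyle, S. Low, Scalable laws for stable network congestion control, Proc. IEEE Conference on Decision and Control, 2001.

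\bibitem{raina} G. Raina, Local bifurcation analysis of some dual congestion control algorithms, IEEE Trans. Automat. Control 50 (2005) 1135--1146.

\bibitem{rao} M.M. Rao, K.L. Preetish, Stability and Hopf bifurcation analysis of the delay logistic equation, arXiv:1211.7022 (2012).

\bibitem{stech} H.W. Stech, Hopf bifurcation calculations for functional differential equations, J. Math. Anal. Appl. 109 (1985) 472--491.

\bibitem{stepan} G. St\'ep\'an, Retarded Dynamical Systems: Stability and Characteristic Functions, Longman, 1989.

\bibitem{wright} E.M. Wright, A non-linear difference-differential equation, J. Reine Angew. Math. 194 (1955) 66--87.

\end{thebibliography}

\end{document}
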